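\documentclass[11pt,fleqn]{amsart}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}[assumption]{Remark}
\theoremstyle{plain}
\newtheorem{corollary}[assumption]{Corollary}
\newtheorem{lemma}[assumption]{Lemma}
\newtheorem{proposition}[assumption]{Proposition}
\newtheorem{theorem}[assumption]{Theorem}
\newcommand{\FF}{\emph{first-vs-full}}
\newcommand{\FL}{\emph{first-vs-last}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title[Detection boundaries of U-statistic change-point tests]{How many changes hide a change? Sharp detection boundaries for first-vs-full and first-vs-last U-statistic tests}
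\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A CUSUM test based on a U-statistic compares the first part of the sample either with the full sample or with the last part. Dehling, Vogel and Wendler (2026) showed that, for one change at a fixed location, both versions detect every change of the parameter and have the same local power. We determine how much of this survives when the number and the locations of the changes vary. We consider independent observations and square-integrable kernels of order two that satisfy a curvature condition, and we measure an alternative by the CUSUM norm $\delta$ of the parameter. Against $K$ changes, the detection boundary of the \FF\ test is $\delta\asymp Kn^{-1/4}$. That of the \FL\ test is $n^{-1/2}$ for $K=1$, but $Kn^{-1/6}$ for $K\ge3$. For $K=2$, in models containing a neighborhood of the standard normal law, it is $n^{-1/4}$ for Gini's mean difference and $n^{-1/6}$ for Kendall's tau. If all segments have relative length at least $d$, and $\delta$ and $d$ are small, the smallest \FF\ drift has order $\delta d^2$. For kernels whose eccentricity has constant sign, such as Gini's mean difference, the smallest \FL\ drift has order $\delta d^{17/6}+\delta^6d^2$.
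\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The CUSUM test for a change in the mean is designed for a single change, but it does not depend on there being only one. Its drift is the centered partial sum of the means, and the test rejects as soon as this drift is of larger order than $n^{-1/2}$. We ask what becomes of this property when the mean is replaced by a U-statistic.

Let $h:\R^p\times\R^p\to\R$ be a symmetric measurable kernel, and let $U_{k:l}$ be the average of $h(X_i,X_j)$ over $k\le i<j\le l$. The \FF\ and the \FL\ processes are
\[
 D_n^F(k)=k\,(U_{1:k}-U_{1:n}),\qquad
 D_n^L(k)=\frac{k(n-k)}{n}\,(U_{1:k}-U_{(k+1):n}),
\]
and the corresponding test statistics are
\[
 T_1=n^{-1/2}\max_{2\le k\le n}|D_n^F(k)|,\qquad
 T_2=n^{-1/2}\max_{2\le k\le n-2}|D_n^L(k)|.
\]
Both are used to test the constancy of the parameter $\theta_F=\iint h\,dF\,dF$. See \citet{DVWW} and \citet{GVW} for $T_1$, and \citet{BK} for $T_2$.

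Our starting point is the comparison of the two tests by \citet{DVW}. They consider one change from $F$ to $G$ at a fixed fraction of the sample. The tests are then asymptotically equivalent under local alternatives (their Theorem 2.6), and both are consistent if $\theta_F\ne\theta_G$ (their Corollary 2.11). Their drifts differ by a multiple of the \emph{eccentricity}
\[
 \rho_{FG}=\theta_{FG}-(\theta_F+\theta_G)/2,\qquad \theta_{FG}=\iint h\,dF\,dG
\]
(their Theorem 2.9). Exchanging $F$ and $G$ reverses the resulting ranking, so neither test is singled out. For the covariance kernel and one change away from the ends of the sample, \citet[Corollary 1]{CCZM} show that the height of the \FL\ drift is comparable to $|\theta_F-\theta_G|+|\rho_{FG}|$.

It is well known that pooling observations from different regimes distorts nonlinear statistics. The standard example is the sample variance under a changing mean. Tests built from local estimates avoid the problem, see \citet{DWZ}, \citet{SWFD} and \citet{Mies}. Minimax rates for change-point problems are reviewed by \citet{Yu}. To our knowledge, the worst-case effect of the distortion on $T_1$ and $T_2$ has not been determined.

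Two examples show that the effect can be large, and that it can hit either test. Take the sample variance, $h(x,y)=(x-y)^2/2$. Write $\Psi_1$ and $\Psi_2$ for the limits of $D_n^F([nt])/n$ and $D_n^L([nt])/n$, write $\Phi$ for the CUSUM transform of the true variances, and let $\|\cdot\|$ be the supremum norm on $[0,1]$.
\begin{enumerate}[(E1)]
\item The data are $N(0,1)$, except for the last tenth, which is $N(0.9,0.19)$. Then $\|\Phi\|=0.0729$ and $\|\Psi_2\|\ge0.0729$, but $\|\Psi_1\|\le0.0081$.
\item The data are $N(0,1)$, except for the fifth tenth, which is $N(0.9,0.19)$, and the sixth tenth, which is $N(-0.9,0.19)$. Then $\|\Phi\|=0.0648$ and $\|\Psi_1\|=0.0162$, but $\|\Psi_2\|\le0.001$.
\end{enumerate}
These values follow by direct calculation, since any mixture of these laws with mean $\mu$ has variance $1-\mu^2$. In (E2) the variance drops by a factor of more than five on a fifth of the sample. Yet $\sqrt n\|\Psi_2\|$ stays below the 5\% critical value for standard normal data even for three million observations.

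We call $\delta=\|\Phi\|$ the size of the alternative. For independent observations and kernels satisfying a moment and a curvature condition (Assumptions \ref{ass:moment} and \ref{ass:curved}), we prove the following. All orders are exact up to constant factors, and the number $K$ of changes may grow with $n$.
\begin{enumerate}[(A)]
\item Against $K\ge1$ changes, the \FF\ test has detection boundary $\delta\asymp Kn^{-1/4}$.
\item The \FL\ test has detection boundary $n^{-1/2}$ for one change and $Kn^{-1/6}$ for $K\ge3$ changes. In the worst case it is thus better by a power of $n$ for one change, and worse by a power of $n$ for three or more.
\item For two changes, its boundary is $n^{-1/4}$ if the eccentricity has constant sign, and $n^{-1/6}$ if the kernel is indefinite in the sense of Section \ref{sec:setup}.
\item To hide an alternative of small fixed size takes about $n^{1/4}$ changes for the \FF\ test and about $n^{1/6}$ changes for the \FL\ test.
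\item If all segments have relative length at least $d$, then for small $\delta$ and $d$ the smallest \FF\ drift has order $\delta d^2$. If the eccentricity has constant sign, the smallest \FL\ drift has order $\delta d^{17/6}+\delta^6d^2$.
\end{enumerate}
Hence the consistency result of \citet{DVW} for changes in $\theta$ extends to any fixed number of changes. The equivalence of the tests and the rate $n^{-1/2}$ do not, and (A)--(E) give the exact loss.

Section \ref{sec:results} states the results, and Section \ref{sec:examples} verifies the assumptions for the usual kernels. Section \ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Asymptotic results}\label{sec:results}

\subsection{Alternatives with several changes}\label{sec:setup}

The marginal distributions are taken from a class $\cP$.

\begin{assumption}\label{ass:moment}
$\cP$ is a convex set of distributions on $\R^p$, and there is an $M>0$ with $\iint h^2\,dG\,dG'\le M^2$ for all $G,G'\in\cP$.
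\end{assumption}

A \emph{path with $K$ change-points} is a family $(G_t)_{0<t\le1}$ in $\cP$ that is constant on each \emph{segment} $(\tau_j,\tau_{j+1}]$, where $0=\tau_0<\dots<\tau_{K+1}=1$. Neighboring segments may carry the same distribution, so paths with fewer changes are included. The observations $X_1,\dots,X_n$ are independent with $X_i\sim G_{i/n}$. The path may depend on $n$.

The average distributions before and after time $t$ are
\[
 A_t=\frac1t\int_0^tG_s\,ds,\qquad B_t=\frac1{1-t}\int_t^1G_s\,ds.
\]
The drifts of the two tests are
\[
 \Psi_1(t)=t\,(\theta_{A_t}-\theta_{A_1}),\qquad
 \Psi_2(t)=t(1-t)\,(\theta_{A_t}-\theta_{B_t}),
\]
with value zero at $t=0$ and $t=1$. For $K=1$ these are the functions in Theorem 2.9 of \citet{DVW}. Writing $\theta_t=\theta_{G_t}$, we measure the departure from a constant parameter by $\|\Phi\|$, where
\[
 \Phi(t)=\int_0^t\theta_s\,ds-t\int_0^1\theta_s\,ds.
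\]
For one change from $F$ to $G$ at $\tau$, we have $\|\Phi\|=\tau(1-\tau)|\theta_F-\theta_G|$. For a linear statistic, $\Psi_1=\Psi_2=\Phi$ on every path. Any loss relative to $\|\Phi\|$ is therefore caused by the nonlinearity of the statistic.

Let $\cN_F$ be the set of distributions having a density with respect to $F$ with values in $[1/2,3/2]$. Put $h_1(x)=\int h(x,y)\,dF(y)-\theta_F$ and $\sigma_h^2=4\int h_1^2\,dF$.

\begin{assumption}[Curvature]\label{ass:curved}
There is a distribution $F$ with $\cN_F\subset\cP$ and $\sigma_h^2>0$, and there is a $G\in\cN_F$ with $\theta_{FG}=\theta_F\ne\theta_G$.
\end{assumption}

The assumption says that the level set of $\theta$ through $F$ is curved. We call $h$ \emph{semidefinite} if $\rho_{GG'}\ge0$ for all $G,G'\in\cP$, or $\rho_{GG'}\le0$ for all $G,G'\in\cP$. We call $h$ \emph{indefinite} if Assumption \ref{ass:curved} holds, for the same $F$, both with some $G$ satisfying $\theta_G<\theta_F$ and with some $G$ satisfying $\theta_G>\theta_F$.

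Throughout, $c$ and $C$ denote positive constants that depend only on $h$, $\cP$ and $F$ and may change from line to line. We write $u\asymp v$ if $cv\le u\le Cv$. For a class $\cC$ of paths, the smallest drift of test $i\in\{1,2\}$ is
\[
 \Gamma_i(\cC)=\inf\{\|\Psi_i\|:(G_t)\in\cC\}.
\]

\subsection{A given number of changes}

Our first result limits how far changes can mask each other, for any kernel.

\begin{theorem}\label{th:lower}
Under Assumption \ref{ass:moment}, every path with $K\ge1$ change-points satisfies
\[
 \|\Psi_1\|\ge\frac1{50M}\Big(\frac{\|\Phi\|}{K}\Big)^2,\qquad
 \|\Psi_2\|\ge\frac1{49^3M^2}\Big(\frac{\|\Phi\|}{K}\Big)^3.
\]
\end{theorem}

Both bounds are sharp, jointly in $\|\Phi\|$ and $K$. Let $\cA(K,\delta)$ be the class of paths with $K$ change-points and $\|\Phi\|\ge\delta$.

\begin{theorem}\label{th:number}
Under Assumptions \ref{ass:moment} and \ref{ass:curved}, there is a $\delta_0>0$ such that the following holds uniformly in $K$ and $0<\delta\le\delta_0$.
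\begin{enumerate}[(1)]
\item $\Gamma_1(\cA(K,\delta))\asymp(\delta/K)^2$ for all $K\ge1$.
\item $\Gamma_2(\cA(K,\delta))\asymp(\delta/K)^3$ for all $K\ge3$.
\item $\Gamma_2(\cA(1,\delta))\asymp\delta$.
\item $\Gamma_2(\cA(2,\delta))\asymp\delta^2$ if $h$ is semidefinite, and $\Gamma_2(\cA(2,\delta))\asymp\delta^3$ if $h$ is indefinite.
\end{enumerate}
\end{theorem}

The exponents have a geometric explanation. A path is described by its average $A_1$ and the polygon $S(t)=\int_0^t(G_s-A_1)\,ds$. For given $A_1$, the drift $\Psi_i(t)$ vanishes exactly if $(t,S(t))$ lies on a certain surface, which is quadratic for $i=1$ and cubic for $i=2$. A chord of length $\ell$ normally leaves a curved surface by order $\ell^2$. The cubic surface, however, carries nontrivial \emph{asymptotic curves}, that is, curves of zero normal curvature \citep[Section 3-2]{doCarmo}. Their chords leave the surface only by order $\ell^3$. We find these curves in closed form and prove part (2) by interpolating them.

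\subsection{A given spacing}

The paths behind Theorem \ref{th:number} have segments of very different lengths. We now bound the lengths from below instead of bounding their number. Let $\cB(d,\delta)$ be the class of paths with $\|\Phi\|\ge\delta$ whose segments all have length at least $d$.

\begin{theorem}\label{th:spacing}
Under Assumptions \ref{ass:moment} and \ref{ass:curved}, there are $d_0,\delta_0>0$ such that the following holds uniformly in $0<d\le d_0$ and $0<\delta\le\delta_0$.
\begin{enumerate}[(1)]
\item $\Gamma_1(\cB(d,\delta))\asymp\delta d^2$.
\item If $h$ is semidefinite, then $\Gamma_2(\cB(d,\delta))\asymp\delta d^{17/6}+\delta^6d^2$.
\end{enumerate}
Both orders are attained by paths with equidistant change-points.
\end{theorem}

The exponent $17/6=3-1/6$ arises because $G_t-A_1$ cannot grow faster than $|1-2t|^{-3}$ toward the middle of the sample while $\Psi_2$ stays small. When the first term in (2) dominates, the full third-order cancellation is therefore available only in a central window of width of order $d^{1/6}$.

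\subsection{Power of the tests}

We studentize with
\[
 \hat\sigma_n^2=\frac4n\sum_{i=1}^n\Big(\frac1{n-1}\sum_{j\ne i}h(X_i,X_j)-U_{1:n}\Big)^2.
\]
Fix $\alpha\in(0,1)$, let $W^\circ$ be a Brownian bridge, and let $q_\alpha$ be the $(1-\alpha)$-quantile of $\|W^\circ\|$. Test $i$ rejects if $T_i>q_\alpha\hat\sigma_n$. Let $\pi_{i,n}(\cC)$ be the infimum of its rejection probability over the paths in $\cC$.

\begin{theorem}\label{th:power}
Let Assumptions \ref{ass:moment} and \ref{ass:curved} hold and let $i\in\{1,2\}$. Let $\cC_n=\cA(K_n,\delta_n)$ or $\cC_n=\cB(d_n,\delta_n)$ be a sequence of classes for which Theorem \ref{th:number} or Theorem \ref{th:spacing} gives the order of $\Gamma_i(\cC_n)$.
\begin{enumerate}[(1)]
\item If $\sqrt n\,\Gamma_i(\cC_n)\to\infty$, then $\pi_{i,n}(\cC_n)\to1$.
\item If $\sqrt n\,\Gamma_i(\cC_n)\to0$ and $\delta_n\to0$, there are paths in $\cC_n$ along which $T_i/\hat\sigma_n\to\|W^\circ\|$ in distribution. In particular, $\limsup_n\pi_{i,n}(\cC_n)\le\alpha$.
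\end{enumerate}
\end{theorem}

The \emph{detection boundary} is the order of $\delta$ at which $\Gamma_i\asymp n^{-1/2}$. Theorems \ref{th:number} and \ref{th:power} thus give (A)--(C). The precise form of (D) is as follows.

\begin{corollary}\label{cor:fixed}
Let Assumptions \ref{ass:moment} and \ref{ass:curved} hold, let $\epsilon>0$, and let $\delta>0$ be fixed and sufficiently small. Then
\begin{align*}
 &\pi_{1,n}(\cA(K_n,\delta))\to1 &&\text{if } K_n/n^{1/4}\to0,\\
 &\limsup_n\pi_{1,n}(\cA(K_n,\delta))\le\alpha+\epsilon &&\text{if } K_n/n^{1/4}\to\infty.
\end{align*}
The same holds for $\pi_{2,n}$ with $n^{1/6}$ in place of $n^{1/4}$.
\end{corollary}

\begin{remark}\label{rem:power}\mbox{}
\begin{enumerate}[(1)]
\item For $K=3$ and $n^{-1/4}\ll\delta_n\ll n^{-1/6}$, the \FF\ test is uniformly consistent, while the \FL\ test has limiting power $\alpha$ along some sequence of alternatives. For $K=1$ and $n^{-1/2}\ll\delta_n\ll n^{-1/4}$, the roles are reversed. This does not contradict Theorem 2.6 of \citet{DVW}, which concerns one change at a fixed location with $\sqrt n\rho_{FG_n}\to0$.
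\item The slow rates are a property of the two tests and not of the testing problem. The variables $h(X_{2j-1},X_{2j})$ are independent with variance at most $M^2$, and all but at most $K$ of them have mean $\theta_{2j/n}$. By Kolmogorov's inequality, their ordinary CUSUM statistic equals $\sqrt{n/2}\,\|\Phi\|+O_P(1+K/\sqrt n)$. For $K=O(\sqrt n)$, it therefore detects all alternatives with $\sqrt n\|\Phi\|\to\infty$.
\end{enumerate}
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Scale and association}

We first treat the four statistics studied by \citet{DVW}. Gini's mean difference and the sample variance have the kernels $|x-y|$ and $(x-y)^2/2$ on $\R$. The sample covariance and Kendall's tau have the kernel $k(x-x')k(y-y')$ on $\R^2$, with $k(u)=u/\sqrt2$ and $k(u)=\sign(u)$, respectively.

\begin{proposition}\label{prop:examples}
Let $\cP$ satisfy Assumption \ref{ass:moment} and contain $\cN_F$.
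\begin{enumerate}[(1)]
\item If $F$ is a continuous distribution on $\R$, then Gini's mean difference and the sample variance satisfy Assumption \ref{ass:curved} and are semidefinite.
\item If $F$ is the bivariate standard normal distribution, then the sample covariance and Kendall's tau satisfy Assumption \ref{ass:curved} and are indefinite.
\end{enumerate}
\end{proposition}

For instance, $\cP$ may consist of all distributions whose coordinates have fourth moments at most $5$. Table \ref{tab} lists the resulting boundaries.

\begin{table}[ht]
\caption{Detection boundaries against $K$ changes in the setting of Proposition \ref{prop:examples}.}\label{tab}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ll|ccc}
test & statistic & $K=1$ & $K=2$ & $K\ge3$\\ \hline
\FF & all four & $n^{-1/4}$ & $n^{-1/4}$ & $Kn^{-1/4}$\\
\FL & Gini, variance & $n^{-1/2}$ & $n^{-1/4}$ & $Kn^{-1/6}$\\
\FL & Kendall, covariance & $n^{-1/2}$ & $n^{-1/6}$ & $Kn^{-1/6}$
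\end{tabular}
\end{table}

\subsection{General kernels}

The curvature condition can be met for every kernel outside two special families. In both of them, $\theta$ is a function of a single linear functional.

\begin{proposition}\label{prop:general}
Suppose that $h$ is neither of the form $\chi(x)+\chi(y)$ nor of the form $c_0+c_1\chi(x)\chi(y)$, with a function $\chi$ and real numbers $c_0,c_1$. Then Assumptions \ref{ass:moment} and \ref{ass:curved} hold for the class $\cP$ of all distributions on a suitable finite set.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

For one change at a fixed location, the choice between the two constructions does not affect the rate of detection. For curved kernels it does once the locations are free. The \FL\ test is the safer one if there is at most one change. The \FF\ test is the safer one if there may be three or more. With two or more changes, both fall short of the rate $n^{-1/2}$.

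We have not determined the best constants or the boundaries for dependent data with an estimated long-run variance. The order of $\Gamma_2(\cB(d,\delta))$ for indefinite kernels also remains open. Our proofs place it between $c\,\delta d^3$ and $C(\delta d^{17/6}+\delta^6d^2)$.

\appendix

\section*{Appendices}

Appendix \ref{app:rep} gives two representations of the drifts. Appendix \ref{app:lower} proves Theorem \ref{th:lower} and the lower bounds in Theorems \ref{th:number} and \ref{th:spacing}. Appendix \ref{app:upper} constructs the paths that attain them. Appendix \ref{app:power} treats the power, and Appendix \ref{app:examples} the examples.

\section{Two representations of the drifts}\label{app:rep}

For signed measures in the linear span of $\cP$, put $Q(\mu,\mu')=\iint h\,d\mu\,d\mu'$ and $Q(\mu)=Q(\mu,\mu)$. For $G,G'\in\cP$ we have $|Q(G,G')|\le M$, $\theta_G=Q(G)$ and $2\rho_{GG'}=-Q(G-G')$. A path spans a finite-dimensional space, so its derivatives and integrals are elementary. We abbreviate $\psi_i=\|\Psi_i\|$ and note that $\psi_1\le2M$ and $\psi_2\le M/2$. Define
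\[
 a(t)=-Q(G_t-A_t),\qquad b(t)=-Q(G_t-B_t).
\]
Both functions are bounded by $4M$ in absolute value. Reversing time exchanges $a$ and $b$ and preserves $\psi_2$.

\begin{lemma}\label{lem:rep1}
For every path,
\begin{align}
 \Psi_1(t)&=\Phi(t)+(1-t)\int_0^ta-t\int_t^1a,\label{eq:rep1}\\
 \Psi_2(t)&=\Phi(t)+(1-t)\int_0^ta-t\int_t^1b.\label{eq:rep2}
\end{align}
On the segment $(\tau_j,\tau_{j+1}]$ we have $a(t)=a_j/t^2$ and $b(t)=b_j/(1-t)^2$ for constants $a_j,b_j$, where $a_0=b_K=0$. On this segment, the functions
\begin{equation}\label{eq:affine}
 \Psi_1(t)+\frac{a_j}t\qquad\text{and}\qquad\Psi_2(t)+\frac{a_j}t-\frac{b_j}{1-t}
\end{equation}
are affine.
\end{lemma}

\begin{proof}
Inside a segment, $tA_t'=G_t-A_t$. Hence
\[
 (tQ(A_t))'=Q(A_t)+2Q(A_t,G_t-A_t)=\theta_t+a(t).
\]
So $tQ(A_t)=\int_0^t(\theta_s+a(s))\,ds$, and likewise $(1-t)Q(B_t)=\int_t^1(\theta_s+b(s))\,ds$. This gives \eqref{eq:rep1} and \eqref{eq:rep2}. The measure $t(G_t-A_t)$ is constant on each segment and vanishes on the first one. The measure $(1-t)(G_t-B_t)$ is constant on each segment and vanishes on the last one. This gives the form of $a$ and $b$. Since $\Phi$ is affine on each segment, integration yields \eqref{eq:affine}.
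\end{proof}

\begin{lemma}\label{lem:rep2}
Let $S(t)=\int_0^t(G_s-A_1)\,ds$ and $L=2Q(A_1,\cdot)$. Then
\begin{align*}
 \Psi_1(t)&=L(S(t))+\frac{Q(S(t))}t,\\
 \Psi_2(t)&=L(S(t))+\Big(\frac1t-\frac1{1-t}\Big)Q(S(t)),\\
 \Phi(t)&=L(S(t))+(1-t)\int_0^tQ(S')-t\int_t^1Q(S').
\end{align*}
\end{lemma}

\begin{proof}
Insert $A_t=A_1+S(t)/t$, $B_t=A_1-S(t)/(1-t)$ and $G_t=A_1+S'(t)$ into the definitions, and use $S(1)=0$.
\end{proof}

\section{Lower bounds for the drifts}\label{app:lower}

We use two classical facts about a polynomial $P$ of degree at most $m$ with $|P|\le1$ on an interval $[u,v]\subset[0,1]$ of length $\ell$ \citep[see][]{Rivlin}. Chebyshev's extremal property gives $|P(0)|\le2^{m-1}(2v/\ell)^m$. Markov's inequality gives $|P'|\le2m^2/\ell$ on $[u,v]$.

Let $(u,v]=(\tau_j,\tau_{j+1}]$ have length $\ell$. By \eqref{eq:affine}, the functions $t\Psi_1(t)$ and $t(1-t)\Psi_2(t)$ agree on this segment with polynomials of degree at most $2$ and $3$. These are bounded there by $v\psi_1$ and $v\psi_2$, and both take the value $-a_j$ at zero. Therefore
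\begin{equation}\label{eq:cheb}
 |a_j|\le8\psi_1v^3/\ell^2,\qquad|a_j|\le32\psi_2v^4/\ell^3.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Let $j\ge1$. From $|a|\le4M$ we get $|a_j|\le4Mu^2$. Together with \eqref{eq:cheb},
\[
 \int_u^v|a|=\frac{|a_j|\ell}{uv}\le2\sqrt M\,|a_j|^{1/2}\,\frac\ell v\le4\sqrt{2M\psi_1}.
\]
We sum over $j=1,\dots,K$ and use \eqref{eq:rep1} and $\psi_1\le\sqrt{2M\psi_1}$. This gives $\|\Phi\|\le5K\sqrt{2M\psi_1}$, the first claim.

For the second claim, we use $|a(t)|\le(4M)^{2/3}|a_j|^{1/3}t^{-2/3}$ and $\int_u^vt^{-2/3}\,dt\le3\ell v^{-2/3}$. By \eqref{eq:cheb},
\[
 \int_u^v|a|\le24M^{2/3}\psi_2^{1/3}.
\]
By time reversal, the same bound holds for $b$. Each of $a$ and $b$ vanishes on one segment, so \eqref{eq:rep2} gives
\[
 \|\Phi\|\le\psi_2+48KM^{2/3}\psi_2^{1/3}\le49KM^{2/3}\psi_2^{1/3}.\qedhere
\]
\end{proof}

Suppose now that $h$ is semidefinite. As $\cP$ is convex, every measure of total mass zero in its span is a multiple of some $G-G'$ with $G,G'\in\cP$. Hence $|\mu|_Q=|Q(\mu)|^{1/2}$ is a seminorm on these measures. Put
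\[
 \mathcal E=\int_0^1|S'(t)|_Q^2\,dt,
\]
and note that $|S'|_Q^2\le4M$.

\begin{lemma}\label{lem:energy}
If $h$ is semidefinite, every path with $K\ge1$ change-points satisfies
\[
 \|\Phi\|\le\psi_2+2\mathcal E,\qquad|S(\tau_1)|_Q^2\le8\psi_2,\qquad|S(\tau_K)|_Q^2\le8\psi_2.
\]
\end{lemma}

\begin{proof}
The Cauchy--Schwarz inequality on $[0,t]$ and on $[t,1]$ gives
\[
 |S(t)|_Q^2/t+|S(t)|_Q^2/(1-t)\le\mathcal E.
\]
The first claim now follows from Lemma \ref{lem:rep2}. On the first segment, $S(t)=t\mu$ for a fixed $\mu$, and $\Psi_2''(t)=-2Q(\mu)/(1-t)^3$. Thus
\[
 4\psi_2\ge|\Psi_2(0)-2\Psi_2(\tau_1/2)+\Psi_2(\tau_1)|\ge\tau_1^2|\mu|_Q^2/2.
\]
This is the second claim, and the third follows by time reversal.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{th:number}]
Theorem \ref{th:lower} covers (1), (2) and the indefinite case of (4). If $K=1$, then $\|\Phi\|=|\Phi(\tau_1)|=|\Psi_2(\tau_1)|$, which covers (3).

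Let $K=2$ and let $h$ be semidefinite. By Lemma \ref{lem:energy},
\[
 \int_0^1|S'|_Q=|S(\tau_1)|_Q+|S(\tau_2)-S(\tau_1)|_Q+|S(\tau_2)|_Q\le4\sqrt{8\psi_2}.
\]
Hence $\mathcal E\le8\sqrt{8M\psi_2}$ and $\delta\le C\sqrt{\psi_2}$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{th:spacing}]
Let $d\le1/8$. By subdividing, we may assume that all segment lengths lie in $[d,2d]$. Then $v\le3u$ on every segment but the first. So \eqref{eq:cheb} and time reversal give
\begin{equation}\label{eq:ab}
 |a|\le72\psi_1/d^2,\qquad\max\{|a|,|b|\}\le288\psi_2/d^3.
\end{equation}
By \eqref{eq:rep1}, $\delta\le73\psi_1/d^2$, which is the lower bound in (1). In the same way, \eqref{eq:rep2} gives $\psi_2\ge c\delta d^3$ for every kernel. We improve this for semidefinite $h$ in three steps.

\emph{Step 1: the second derivative.} Consider a segment other than the first and the last, and let $\omega(t)=t(1-t)$. On this segment, $\omega$ varies by a bounded factor, and $|(1/\omega)^{(k)}|\le k!\,d^{-k}/\omega$. Markov's inequality for the cubic $P=\omega\Psi_2$ gives $|P^{(k)}|\le C\psi_2\omega d^{-k}$ for $k\le2$. By the product rule, $|\Psi_2''|\le C\psi_2/d^2$.

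By \eqref{eq:affine}, we also have $\Psi_2''(t)=-2a(t)/t+2b(t)/(1-t)$. Consequently,
\begin{equation}\label{eq:balance}
 \frac{|G_t-A_t|_Q}{\sqrt t}\le\frac{|G_t-B_t|_Q}{\sqrt{1-t}}+\gamma,\qquad\text{where }\gamma=\frac{C\sqrt{\psi_2}}d.
\end{equation}
On the first segment the left-hand side is zero. So \eqref{eq:balance} holds for almost all $t<1/2$.

\emph{Step 2: growth toward the middle.} Let $V_t=A_t-A_1$. Then $tV_t'=G_t-A_t$ and $G_t-B_t=tV_t'+V_t/(1-t)$. We insert this into \eqref{eq:balance}, apply the triangle inequality and solve for $|V_t'|_Q$. For almost all $t<1/2$ we obtain
\[
 |V_t'|_Q\le\frac{\beta(t)}{1-2t}\,\big(|V_t|_Q+\gamma\big),\qquad
 \beta(t)=\frac{\sqrt t+\sqrt{1-t}}{\sqrt t\,(1-t)}.
\]
The function $\beta$ is integrable at $0$ and smooth at $1/2$, with $\beta(1/2)=4$. Hence
\[
 \int_0^t\frac{\beta(s)}{1-2s}\,ds\le C-2\log(1-2t).
\]
On the first segment, $|V_t|_Q=|S(\tau_1)|_Q/\tau_1\le C\gamma$ by Lemma \ref{lem:energy}. Gronwall's inequality now gives $|V_t|_Q+\gamma\le C\gamma(1-2t)^{-2}$. Since $S'(t)=V_t+tV_t'$ and $t\beta(t)$ is bounded on $(0,1/2)$, we get
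\begin{equation}\label{eq:growth}
 |S'(t)|_Q^2\le C\psi_2d^{-2}|1-2t|^{-6}.
\end{equation}
By time reversal, this also holds for almost all $t>1/2$.

\emph{Step 3: integration.} We have $S'(t)=t(G_t-A_t)+(1-t)(G_t-B_t)$. So \eqref{eq:ab} gives $|S'|_Q^2\le R$ with $R=\min\{4M,288\psi_2/d^3\}$. For $R,R'>0$,
\[
 \int_0^\infty\min\{R,R'x^{-6}\}\,dx=\tfrac65R^{5/6}R'^{1/6}.
\]
With \eqref{eq:growth} and Lemma \ref{lem:energy}, this yields
\[
 \delta\le\psi_2+CR^{5/6}(\psi_2/d^2)^{1/6}\le C\min\big\{(\psi_2/d^2)^{1/6},\ \psi_2d^{-17/6}\big\}.
\]
Thus $\psi_2\ge c\,\delta^6d^2$ and $\psi_2\ge c\,\delta d^{17/6}$.
\end{proof}

\section{Least favorable paths}\label{app:upper}

Let $F$ and $G$ be as in Assumption \ref{ass:curved}. Let $\cV$ be the space of signed measures $\varphi F$ with $\varphi$ bounded and $\int\varphi\,dF=0$. We give it the norm $\|\varphi F\|_F=\|\varphi\|_{L^\infty(F)}$, so that $|Q(\mu,\mu')|\le M\|\mu\|_F\|\mu'\|_F$. Put $L=2Q(F,\cdot)$ and $\nu=G-F$. Then
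\[
 \|\nu\|_F\le\tfrac12,\qquad L(\nu)=0,\qquad\kappa:=Q(\nu)=\theta_G-\theta_F\ne0.
\]
In particular, $Q(F+s\nu)=\theta_F+\kappa s^2$.

Let $S:[0,1]\to\cV$ be continuous and piecewise linear with $S(0)=S(1)=0$ and $\|S'\|_F\le1/2$. Then $G_t=F+S'(t-)$ is a path in $\cN_F$ with $A_1=F$, and Lemma \ref{lem:rep2} applies with this $S$ and $L$. In what follows, $\delta$ and $d$ are sufficiently small.

\subsection{Elementary constructions}\label{app:elementary}

\emph{One change.} Let $y=2\delta/|\kappa|\le1/2$, and change from $F$ to $G$ at $1-y$. Then $\|\Phi\|=|\kappa|y(1-y)\ge\delta$. The weight of $G$ in $A_t$ is at most $y$, so $\psi_1\le|\kappa|y^2$. Its weight in $B_t$ is $\min\{1,y/(1-t)\}\ge y$, so $\psi_2\le|\kappa|y$. This gives the upper bounds in Theorem \ref{th:number} (3) and, for $K=1$, in (1).

\emph{A sawtooth.} Let $y=2N\ell\le1/2$ with an integer $N$, and let $0<\eta\le1$. Take $S(t)=s(t)\nu$, where $s=0$ on $[0,1-y]$, and $s'$ alternates between $\eta$ and $-\eta$ on the remaining $2N$ intervals of length $\ell$. This path has $2N$ change-points, and Lemma \ref{lem:rep2} gives
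\[
 \psi_1\le2|\kappa|\eta^2\ell^2,\qquad|\Phi(1-y)|=|\kappa|\eta^2y(1-y).
\]
For Theorem \ref{th:number} (1) with $K\ge2$, take $\eta=1$, $y=2\delta/|\kappa|$ and $N=\lfloor K/2\rfloor$. For Theorem \ref{th:spacing} (1), take $y=1/2$, $\eta^2=4\delta/|\kappa|$, and $N$ such that $\ell=1/(4N)\in[d,2d]$.

\emph{Two changes.} Let $y=4\delta/|\kappa|\le1/2$. Take $G_t=G$ on the central interval of length $y$ and $G_t=F$ elsewhere. Then $\|\Phi\|=|\kappa|y(1-y)/2\ge\delta$. The weights of $G$ in $A_t$ and $B_t$ are at most $2y$, so $\psi_2\le|\kappa|y^2$. This gives the semidefinite case of Theorem \ref{th:number} (4).

If $h$ is indefinite, the kernel of $L$ in $\cV$ contains a plane on which $Q$ takes both signs. This plane has a basis $\nu_1,\nu_2$ with
\[
 Q(\nu_1)=Q(\nu_2)=0,\qquad\kappa':=Q(\nu_1,\nu_2)\ne0,\qquad\|\nu_i\|_F\le1/4.
\]
For $\ell\le1/4$, let $S$ interpolate the values $0,\ell\nu_1,\ell\nu_2,0$ at $0,\frac12-\ell,\frac12+\ell,1$. On the outer segments, $Q(S)=Q(S')=0$. On the middle segment, $|Q(S)|\le|\kappa'|\ell^2/2$, $Q(S')=-\kappa'/2$ and $|1/t-1/(1-t)|\le11\ell$. Hence $\psi_2\le6|\kappa'|\ell^3$ and $|\Phi(\frac12-\ell)|\ge|\kappa'|\ell/4$. Taking $\ell=4\delta/|\kappa'|$ completes part (4).

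\emph{Three changes.} Take $S(t)=(\ell-|t-\frac12|)_+\,\nu$ with $\ell=2\delta/|\kappa|\le1/4$. Then $\psi_2\le11|\kappa|\ell^3$ and $|\Phi(\frac12-\ell)|\ge\delta$. This gives Theorem \ref{th:number} (2) for $3\le K\le5$.

\subsection{An asymptotic curve}

We have $L(\varphi F)=2\int h_1\varphi\,dF$ and $\sigma_h>0$, so $L$ does not vanish on $\cV$. Subtracting a multiple of $\nu$ and rescaling, we find $e\in\cV$ with
\[
 L(e)=4\kappa,\qquad Q(e,\nu)=0.
\]
Define $\lambda\in\R$ by $Q(e)=4\kappa\lambda$.

From now on we use the time variable $x=2t-1\in[-1,1]$. By Lemma \ref{lem:rep2}, $\Psi_2(t)=H(x,S(t))$, where
\[
 H(x,\mu)=L(\mu)+w(x)Q(\mu),\qquad w(x)=\frac2{1+x}-\frac2{1-x}=-\frac{4x}{1-x^2}.
\]
The second derivative of $\epsilon\mapsto H(x+\epsilon,\mu+\epsilon\mu')$ at zero is
\begin{align}
 J(x,\mu,\mu')&=2w(x)Q(\mu')+4w'(x)Q(\mu,\mu')+w''(x)Q(\mu)\label{eq:J1}\\
 &=\frac{4Q(\mu-(1+x)\mu')}{(1+x)^3}-\frac{4Q(\mu+(1-x)\mu')}{(1-x)^3}.\label{eq:J2}
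\end{align}

We construct a curve on which both $H$ and $J$ vanish. It has an amplitude $0<\eta\le1$ and a width $0<y\le1/4$ with $|\lambda|y^4\le1/2$. Constants do not depend on $\eta$ or $y$. Let
\[
 q(x)=\sqrt{1-x^2},\qquad f(x)=\frac x{1+q(x)},\qquad m(x)=\frac{1-x^2}x,
\]
\[
 g(x)=\begin{cases}\eta yf(x),&|x|\le y,\\ \eta yf(y)^2/f(x),&y\le|x|\le1,\end{cases}
 \qquad Z(g)=\frac{g(1-\lambda g^2)\,\nu+g^2e}{(1+\lambda g^2)^2}.
\]
Since $|g|\le y^2$, the denominator of $Z$ stays away from zero. The curve is
\[
 Y(x)=m(x)\,Z(g(x))=:s(x)\nu+r(x)e,
\]
with the singularity at $x=0$ removed. The function $s$ is even and $r$ is odd. Put $\xi(x)=\max\{|x|,y\}$.

\begin{lemma}\label{lem:curve}
$Y$ is continuous on $[-1,1]$ and smooth on $(-1,1)\setminus\{\pm y\}$, with $Y(\pm1)=0$ and $s(y)\ge c\eta y$. On $(-1,1)\setminus\{\pm y\}$,
\begin{equation}\label{eq:asym}
 H(x,Y(x))=0,\qquad J(x,Y(x),Y'(x))=0,
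\end{equation}
and, for $k=0,1$,
\begin{equation}\label{eq:bounds}
\begin{split}
 &\|Y^{(k)}\|_F\le C\eta y^3\xi^{-2-k},\qquad|r^{(k)}|\le C\eta^2y^6\xi^{-3-k},\\
 &\|Y''\|_F\le C\eta y^3\xi^{-4}(1-|x|)^{-1/2}.
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
Let a dot denote the derivative in $g$, and put $z=\lambda g^2$. Then
\[
 \dot Z=\frac{(1-6z+z^2)\,\nu+2g(1-z)\,e}{(1+z)^3}.
\]
The identities $(1-z)^2+4z=(1+z)^2$ and $(1-6z+z^2)^2+16z(1-z)^2=(1+z)^4$ give
\begin{equation}\label{eq:conic}
 \tfrac14L(Z)=Q(Z)=g^2Q(\dot Z)=\frac{\kappa g^2}{(1+z)^2}.
\end{equation}
Let $x\ne0$. Since $w=-4/m$, we get $H(x,Y)=m\,(L(Z)-4Q(Z))=0$.

Differentiating this identity twice in $x$ gives $J(x,Y,Y')=-\Lambda(Y'')$, where $\Lambda=L+2wQ(Y,\cdot)=L-8Q(Z,\cdot)$. The relation $L(Z)=4Q(Z)$ and its first two derivatives in $g$ show that
\[
 \Lambda(Z)=-4Q(Z),\qquad\Lambda(\dot Z)=0,\qquad\Lambda(\ddot Z)=8Q(\dot Z).
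\]
Now $Y''=m''Z+(2m'g'+mg'')\dot Z+mg'^2\ddot Z$ and $m''=2/x^3$. With \eqref{eq:conic},
\[
 J(x,Y,Y')=8Q(\dot Z)\,\big(g^2/x^3-mg'^2\big).
\]
Since $f'/f=1/(xq)$, both branches of $g$ satisfy $g'^2=g^2/(x^2(1-x^2))$. So $J$ vanishes. The point $x=0$ is covered by the smoothness shown next.

For the remaining claims, write
\[
 Y=mg\cdot\frac{(1-\lambda g^2)\nu+ge}{(1+\lambda g^2)^2},\qquad
 mg=\begin{cases}\eta y\,q^2/(1+q),&|x|\le y,\\ \eta yf(y)^2\,q^2(1+q)/x^2,&|x|\ge y.\end{cases}
\]
This shows continuity, smoothness, $Y(\pm1)=0$ and $s(y)\ge c\eta y$. Note that $y/2\le f(y)\le y$. For $|x|\le3/4$ and $k\le2$, the formulas give
\[
 |(mg)^{(k)}|\le C\eta y^3\xi^{-2-k},\qquad|g^{(k)}|\le C\eta y^3\xi^{-1-k}\le C\xi^{-k}.
\]
The product and chain rules then give \eqref{eq:bounds} in this range.

For $|x|\ge1/2$ we have $Y=\eta y^3q^2R_1(x,q)$ and $r=\eta^2y^6q^2R_2(x,q)$. Here $R_1$ and $R_2$ are rational functions whose partial derivatives of order at most two are bounded, uniformly in $\eta$ and $y$. Since $q^2=1-x^2$, $|q'|\le1/q$ and $|q''|=1/q^3$, the bounds follow in this range too.
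\end{proof}

\subsection{Interpolation}

By symmetry, it suffices to study chords over $[0,1]$.

\begin{lemma}\label{lem:chord}
Let $I\subset[0,1]$ be a closed interval of length $\ell$ that does not contain $y$ in its interior. Let $\bar Y$ be the affine function that agrees with $Y$ at the ends of $I$, and put $\epsilon_I=\sup_{x\in I,\,x<1}|H(x,\bar Y(x))|$.
\begin{enumerate}[(1)]
\item If $I\subset[0,1/2]$ and $\ell\le\xi_I:=\min_I\xi$, then $\epsilon_I\le C\eta^2y^6\ell^3/\xi_I^6$.
\item If $I\subset[1/2,1)$ has distance $\zeta\ge\ell/2$ from $1$, then $\epsilon_I\le C\eta^2y^6\ell^3/\zeta$.
\item If $I=[1-\ell,1]\subset[1/2,1]$, then $\epsilon_I\le C\eta^2y^6\ell^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $H(x,\bar Y(x))$ tends to zero at both ends of $I$, and its second derivative is $\bar J=J(x,\bar Y,\bar Y')$. Hence $\epsilon_I\le\ell^2\sup_I|\bar J|$. By \eqref{eq:asym}, we may bound $\bar J$ by comparing it with $J(x,Y,Y')=0$. We use
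\[
 \|\bar Y-Y\|_F\le\ell^2\sup_I\|Y''\|_F,\qquad\|\bar Y'-Y'\|_F\le\ell\sup_I\|Y''\|_F.
\]

(1) Put $D=\eta y^3/\xi_I^3$. By \eqref{eq:bounds}, $Y$ and $\bar Y$ have norm at most $CD\xi_I$ and differ by at most $CD\ell$. Their derivatives have norm at most $CD$ and differ by at most $CD\ell/\xi_I$. On $I$ we have $|w|\le C\xi_I$ and $|w'|+|w''|\le C$. So each of the three terms in \eqref{eq:J1} changes by at most $CD^2\ell$ when $Y$ is replaced by $\bar Y$.

(2) Put $D=\eta y^3$, so that $\|Y''\|_F\le CD\zeta^{-1/2}$ on $I$. The first term in \eqref{eq:J2} changes by at most $CD^2\ell\zeta^{-1/2}$. For the second term, let $W=Y+(1-x)Y'$ and $\bar W=\bar Y+(1-x)\bar Y'$. We have $W'=(1-x)Y''$ and $W(1-)=0$. Thus, on $I$,
\[
 \|W\|_F\le CD\zeta^{3/2},\qquad\|\bar W-W\|_F\le CD\ell\zeta^{1/2}\le CD\zeta^{3/2}.
\]
The second term therefore changes by at most $CD^2\ell\zeta^2/\zeta^3$. Altogether, $|\bar J|\le CD^2\ell/\zeta$.

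(3) Here $\bar W=0$, and the first term in \eqref{eq:J2} is at most $C\eta^2y^6$ in absolute value.
\end{proof}

We next bound the size of the interpolated alternative. Below, $\bar Y=\bar s\nu+\bar re$ is continuous and piecewise linear on $[-1,1]$, with $\bar s$ even and $\bar r$ odd. Then $H(x,\bar Y(x))$ is odd. Moreover, $\bar Y(\pm1)=0$, $\bar Y(y)=Y(y)$, and
\begin{equation}\label{eq:barbounds}
 \|\bar Y^{(k)}\|_F\le C\eta y^3\xi^{-2-k}\quad(k=0,1),\qquad|\bar r'|\le C\eta^2y^2.
\end{equation}
On the intervals of Lemma \ref{lem:chord}, $\xi$ varies by at most a factor of two. So chords over such intervals inherit \eqref{eq:barbounds} from \eqref{eq:bounds}.

\begin{lemma}\label{lem:size}
There are constants $\eta_0,y_0,c_*>0$ such that, for $\eta\le\eta_0$, $y\le y_0$ and $\bar Y$ as above, $S(t)=\bar Y(2t-1)$ defines a path in $\cN_F$ with $\|\Phi\|\ge c_*\eta^2y$.
\end{lemma}

\begin{proof}
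By \eqref{eq:barbounds}, $\|S'\|_F\le C\eta\le1/2$ if $\eta_0$ is small. Moreover,
\[
 \theta_t-\theta_F=2L(\bar Y')+4Q(\bar Y')=4\kappa\,\bar s'(x)^2+O(\eta^2y^2),
\]
and $\bar s'(x)^2\le C\eta^2y^6$ for $|x|\ge1/2$. Therefore
\[
 \Phi(3/4)-\Phi(1/4)=\kappa\int_{-1/2}^{1/2}\bar s'(x)^2\,dx+O(\eta^2y^2).
\]
We have $\bar s(y)\ge c\eta y$, and $|\bar s(Ry)|\le C\eta y/R^2$ for $1\le R\le1/y$. Choose the constant $R$ so large that the second bound is at most half of the first, and let $y_0\le1/(2R)$. The Cauchy--Schwarz inequality gives
\[
 \int_y^{Ry}\bar s'(x)^2\,dx\ge\frac{\bar s(y)^2}{4Ry}\ge c\eta^2y.
\]
This dominates the error term if $y_0$ is small.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{th:number} (2) for $K\ge6$]
Take $\eta=\eta_0$, $y=\delta/(c_*\eta_0^2)$ and $N=\lfloor K/6\rfloor$. We define $\bar Y$ on $[0,1]$ and extend it by symmetry.

On $[0,y]$, interpolate $Y$ on $N$ intervals of equal length. By Lemma \ref{lem:chord} (1), $\epsilon_I\le C(y/N)^3$ on each of them.

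Next use those knots $Ny/j$, $j=N,N-1,\dots,1$, that are smaller than $1/2$. The interval $I=[Ny/(j+1),Ny/j]$ satisfies $\ell\le\xi_I$ and $\ell\le2\xi_I^2/(Ny)$, and so does every subinterval with the same left end. Lemma \ref{lem:chord} (1) again gives $\epsilon_I\le C(y/N)^3$. For the remaining range there are two cases.

If $Ny<1/2$, let $\bar Y$ go linearly from $Y(Ny)$ to zero on $[Ny,3Ny/2]$, and let it vanish afterwards. This preserves \eqref{eq:barbounds}. By \eqref{eq:bounds}, on this interval
\[
 |H(x,\bar Y(x))|\le C\big(|r(Ny)|+Ny\,\|Y(Ny)\|_F^2\big)\le C(y/N)^3.
\]

If $Ny\ge1/2$, add the knots $1-\frac12(j/N)^{3/2}$, $j=N,\dots,0$, the first of which is $1/2$. For $j\ge1$, the interval between the knots with indices $j+1$ and $j$ has
\[
 \zeta=\tfrac12(j/N)^{3/2},\qquad\ell\le2\zeta,\qquad\ell\le Cj^{1/2}N^{-3/2}.
\]
Hence $\ell^3/\zeta\le CN^{-3}$. The last interval has $\ell^2\le N^{-3}$. By Lemma \ref{lem:chord} (2) and (3), $\epsilon_I\le Cy^6/N^3$ on all these intervals.

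In both cases $[0,1]$ is divided into at most $3N$ intervals, so the path has fewer than $6N\le K$ change-points. It satisfies $\|\Phi\|\ge\delta$ by Lemma \ref{lem:size}, and $\psi_2\le C(y/N)^3\le C(\delta/K)^3$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{th:spacing} (2)]
Choose $N$ with $1/(4N)\in[d,2d]$. We interpolate $Y$ on the grid of mesh $\ell=1/(2N)$ in $[-1,1]$, which contains $0$ and $\pm1/2$. The segments of the path then have length $1/(4N)\ge d$. Let $y$ be the smallest grid point with
\[
 y\ge y_*:=\max\{d^{1/6},\ \delta/(c_*\eta_0^2)\},
\]
and let $\eta^2=\delta/(c_*y)\le\eta_0^2$. For small $d$ and $\delta$ we have $\ell\le y\le2y_*\le y_0$. Lemma \ref{lem:size} gives $\|\Phi\|\ge\delta$. Lemma \ref{lem:chord} and $d\le y^6$ give
\[
 \psi_2\le C\eta^2(d^3+y^6d^2)\le C\delta y^5d^2\le C(\delta d^{17/6}+\delta^6d^2).
\]
Semidefiniteness was not used for this bound.
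\end{proof}

The proofs of Theorems \ref{th:number} and \ref{th:spacing} are now complete. We record that every path constructed in this appendix satisfies
\begin{equation}\label{eq:near}
 G_t\in\cN_F\ \text{ for all }t,\qquad\int_0^1\|G_t-F\|_F\,dt\le C\sqrt\delta.
\end{equation}
Indeed, for the sawtooth and the interpolated curves, the integral is at most $C\eta y$, and $\eta^2y\asymp\delta$. For the other paths it is at most $C\delta$.

\section{Proofs of Theorem \ref{th:power} and Corollary \ref{cor:fixed}}\label{app:power}

Write $D_{1,n}=D_n^F$ and $D_{2,n}=D_n^L$.

\begin{lemma}\label{lem:moments}
Under Assumption \ref{ass:moment}, for every path with $K$ change-points, $i\in\{1,2\}$ and all $k$ in the range of $T_i$,
\[
 |ED_{i,n}(k)-n\Psi_i(k/n)|\le C(K+1),\qquad\Var D_{i,n}(k)\le Cn,\qquad E\hat\sigma_n^2\le4M^2.
\]
\end{lemma}

\begin{proof}
Let $\tilde A=k^{-1}\sum_{j\le k}G_{j/n}$. Adding the diagonal terms shows that $|EU_{1:k}-Q(\tilde A)|\le2M/k$. Outside a set of $t$ of measure at most $K/n$, we have $G_{\lceil nt\rceil/n}=G_t$. Hence
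\[
 |Q(\tilde A)-Q(A_{k/n})|=|Q(\tilde A-A_{k/n},\tilde A+A_{k/n})|\le4MK/k.
\]
Kernel values with disjoint index pairs are independent, so $\Var(kU_{1:k})\le4kM^2$. The same bounds, with $n-k$ in place of $k$, hold for $U_{(k+1):n}$. This proves the first two claims.

Finally, $\hat\sigma_n^2/4$ is the empirical variance of $H_j=(n-1)^{-1}\sum_{l\ne j}h(X_j,X_l)$, $j=1,\dots,n$, and $EH_j^2\le M^2$.
\end{proof}

\begin{lemma}\label{lem:null}
Let $F$ be as in Assumption \ref{ass:curved}. Suppose that $G_{j/n}=(1+\varphi_j)F\in\cN_F$, where $\varphi_j$ may depend on $n$, and that $\epsilon_n=n^{-1}\sum_j\|\varphi_j\|_\infty\to0$. Then $\hat\sigma_n\to\sigma_h$ in probability, and for $i=1,2$,
\[
 n^{-1/2}\max_k|D_{i,n}(k)-ED_{i,n}(k)|\to\sigma_h\|W^\circ\|\quad\text{in distribution.}
\]
\end{lemma}

\begin{proof}
Let $h_2(x,y)=h(x,y)-h_1(x)-h_1(y)-\theta_F$. Then
\[
 k(U_{1:k}-EU_{1:k})=W_k+\frac{2R_k}{k-1},\qquad W_k=2\sum_{j\le k}\big(h_1(X_j)-Eh_1(X_j)\big),
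\]
where $R_k$ is the centered sum of $h_2(X_j,X_l)$ over $j<l\le k$.

The elements $\Xi_j=h_2(X_j,\cdot)-Eh_2(X_j,\cdot)$ of $L^2(F)$ are independent and centered, with bounded second moments. Since $\int h_2(x,y)\,dF(y)=0$, the centered conditional expectation of $h_2(X_j,X_l)$ given $X_j$ is $\langle\Xi_j,\varphi_l\rangle$. The Hoeffding decomposition therefore reads
\[
 R_k=\Big\langle\sum_{j\le k}\Xi_j,\sum_{l\le k}\varphi_l\Big\rangle+\Big(R_k^\circ-\sum_{j\le k}\langle\Xi_j,\varphi_j\rangle\Big),
\]
where $R_k^\circ$ is a sum of orthogonal, completely degenerate terms.

The second summand is a martingale in $k$ with second moment at most $Ck^2$. By Doob's inequality on dyadic blocks, its maximum after division by $k-1$ is $O_P(\sqrt{\log n})$. The first summand, divided by $k-1$, is bounded in absolute value by
\[
 2\Big\|\sum_{j\le k}\Xi_j\Big\|_{L^2(F)}\min\{1,n\epsilon_n/k\}.
\]
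Doob's inequality, applied separately to $k\le n\sqrt{\epsilon_n}$ and to larger $k$, shows that the maximum of this is $O_P(\sqrt n\,\epsilon_n^{1/4})$. The same argument applies to $U_{(k+1):n}$ in reversed time. Hence, for $i=1,2$ and uniformly in $k$,
\[
 D_{i,n}(k)-ED_{i,n}(k)=W_k-\frac knW_n+o_P(\sqrt n).
\]
The variables $h_1(X_j)^2$ are uniformly integrable, since $G_{j/n}\le\frac32F$. Also, $|4\Var h_1(X_j)-\sigma_h^2|\le C\|\varphi_j\|_\infty$. By the invariance principle for independent arrays under the Lindeberg condition \citep{Prokhorov}, $n^{-1/2}W_{[nt]}$ converges to $\sigma_h$ times a Brownian motion. This proves the second claim.

Let $H_j$ be as in the previous proof. Conditioning on $X_j$ gives
\[
 E\big(H_j-\theta_F-h_1(X_j)\big)^2\le C(n^{-1}+\epsilon_n^2).
\]
So $\hat\sigma_n/2$ differs by $o_P(1)$ from the empirical standard deviation of the $h_1(X_j)$. The latter tends to $\sigma_h/2$ by the weak law of large numbers for uniformly integrable independent arrays.
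\end{proof}

\begin{proof}[Proof of Theorem \ref{th:power}]
In all cases covered by the theorem,
\begin{equation}\label{eq:crude}
 \Gamma_i(\cA(K,\delta))\le C\delta/K^2,\qquad\Gamma_i(\cB(d,\delta))\le C\delta d^2.
\end{equation}

(1) By \eqref{eq:crude}, for large $n$ all paths in $\cC_n$ have at most $n^{1/4}$ change-points. By Lemma \ref{lem:rep1}, $\Psi_i$ is Lipschitz with constant $C$. So by Lemma \ref{lem:moments}, for each path there is a deterministic $k$ with
\[
 n^{-1/2}|ED_{i,n}(k)|\ge\sqrt n\,\Gamma_i(\cC_n)-C.
\]
The same lemma shows that $n^{-1/2}(D_{i,n}(k)-ED_{i,n}(k))$ and $\hat\sigma_n$ have uniformly bounded second moments. The claim follows from Chebyshev's inequality.

(2) Replace $K_n$ by $\min\{K_n,\lceil n^{1/4}\rceil\}$, or $d_n$ by $\max\{d_n,n^{-1/4}\}$. This can only shrink the class. By \eqref{eq:crude} and $\delta_n\to0$, we still have $\sqrt n\,\Gamma_i\to0$.

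Take the paths of Appendix \ref{app:upper} for these parameters. They have $O(n^{1/4})$ change-points and satisfy $\sqrt n\,\psi_i\to0$. Hence $\max_k|ED_{i,n}(k)|=o(\sqrt n)$ by Lemma \ref{lem:moments}. By \eqref{eq:near}, $\epsilon_n\le C(\sqrt{\delta_n}+n^{-3/4})\to0$. Lemma \ref{lem:null} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fixed}]
The consistency claims follow from Theorem \ref{th:power} (1), applied with $\max\{K_n,3\}$ in place of $K_n$. Suppose that the other claim fails for test $i$ along a sequence $\delta_m\to0$. By Theorem \ref{th:number}, we can then choose increasing sample sizes $n_m$ and integers $K_m\ge3$ with
\[
 \sqrt{n_m}\,\Gamma_i(\cA(K_m,\delta_m))\le1/m,\qquad\pi_{i,n_m}(\cA(K_m,\delta_m))>\alpha+\epsilon.
\]
This contradicts Theorem \ref{th:power} (2), whose proof applies equally along a subsequence of sample sizes.
\end{proof}

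\section{Proofs for Section \ref{sec:examples}}\label{app:examples}

To verify Assumption \ref{ass:curved}, it suffices to show that $\sigma_h>0$ and to find $\nu\in\cV$ with $Q(F,\nu)=0\ne Q(\nu)$. We can then take $G=F+\epsilon\nu$ with small $\epsilon>0$.

\begin{proof}[Proof of Proposition \ref{prop:examples}]
(1) Let $\mu$ have total mass zero. For Gini's mean difference, the formula $|x-y|=\int(1_{\{x\le z\}}-1_{\{y\le z\}})^2\,dz$ gives the classical identity
\[
 Q(\mu)=-2\int\mu((-\infty,z])^2\,dz.
\]
So $h$ is semidefinite \citep[compare][Proposition 3.1]{DVW}. Any nonzero $\nu\in\cV$ with $Q(F,\nu)=0$ will do, and one exists because $\cV$ has infinite dimension. The function $h_1$ is convex, so it takes every non-minimal value at most twice. Its minimizers are the medians of $F$, which form an $F$-null set. Hence $\sigma_h>0$.

For the variance, $Q(\mu)=-(\int x\,d\mu)^2$, so $h$ is semidefinite. The function $h_1$ is a polynomial of degree two. Thus $1$, $x$ and $h_1$ are linearly independent in $L^1(F)$. It follows that $\sigma_h>0$, and that some bounded $\varphi$ is orthogonal to $1$ and $h_1$ but not to $x$. Take $\nu=\varphi F$.

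(2) Let $X\sim N(0,1)$ and $\bar k(x)=Ek(x-X)$. This function is odd, and positive for $x>0$. We have $h_1(x,y)=\bar k(x)\bar k(y)$, so $\sigma_h>0$. Let $\nu_\pm=(\sign x\pm\sign y)F$. The independence of the coordinates gives
\[
 Q(F,\nu_\pm)=0,\qquad Q(\nu_\pm)=\mp2\big(E|\bar k(X)|\big)^2.
\]
So $h$ is indefinite.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:general}]
Write $\Delta_x$ for the point mass at $x$. Since $h$ is not of the first form, there are points $x_0,x_1$ such that $\mu=\Delta_{x_1}-\Delta_{x_0}$ has $Q(\mu)\ne0$ \citep[compare][Lemma 2.10]{DVW}. Assumption \ref{ass:moment} is trivial on a finite set. Suppose that Assumption \ref{ass:curved} fails on every finite set.

Fix a finite set $\mathcal X$ containing $x_0$ and $x_1$, and let $V$ be the space of signed measures on $\mathcal X$ with total mass zero. The distributions $F$ with support $\mathcal X$ and $Q(F,\mu)\ne0$ form a nonempty, relatively open set $O$. Each of them has $\sigma_h>0$. So for each $F\in O$, the form $Q$ vanishes on the hyperplane $\{\nu\in V:Q(F,\nu)=0\}$.

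A nonzero quadratic form vanishes on at most two hyperplanes. For a hyperplane $V_0$, the measures $F$ of mass one with $Q(F,V_0)=\{0\}$ form an affine subspace, and $O$ cannot be covered by two proper affine subspaces. Hence there is a hyperplane $V_0\subset V$ with $Q(\Delta_x,V_0)=\{0\}$ for all $x\in\mathcal X$. Since $Q(\mu)\ne0$, we have $V=V_0\oplus\R\mu$.

Put $\chi(x)=Q(\Delta_x,\mu)/Q(\mu)$ and $F_*=\Delta_{x_0}-\chi(x_0)\mu$. Then $Q(F_*,\mu)=0$, and $\Delta_x-F_*-\chi(x)\mu\in V_0$ for all $x\in\mathcal X$. Thus
\[
 h(x,y)=Q(F_*)+Q(\mu)\chi(x)\chi(y)\qquad\text{for }x,y\in\mathcal X.
\]
The right-hand side does not depend on $\mathcal X$. So $h$ is of the second form, a contradiction.
\end{proof}

\end{document}
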